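# THE LIMIT OF BLACK-BOX FUSION FOR SEGMENTED SIGNALS IN GAUSSIAN COMPRESSED SENSING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Different parts of a signal are often best recovered by different algorithms, but each compressive measurement mixes all the parts. We determine how well such algorithms can be fused as black boxes. The matrix and the noise are Gaussian, the noise variance is $\sigma^2$, and the signal has $P$ known segments with energies at most $E_i$. Given $M$ measurements of segment $i$ alone, in independent noise of variance $v$, algorithm $i$ is assumed only to have squared error at most $\varphi_i(v)$ with inverse-polynomial probability. For fixed $P$ and up to any fixed tolerance, we attain the largest fixed point of $e_i=\min\{E_i,\varphi_i(\sigma^2+\sum_{j\ne i}e_j)\}$ with $(1+\varepsilon)M$ measurements of the whole signal and polynomially many calls. When the segments are much longer than the number of measurements, no rule with subexponentially many calls can guarantee a smaller error, up to the same tolerance. For algorithms with noise sensitivities $S_i$ and exponentially small failure probability, the threshold for stable recovery is $\sum_iS_i/(1+S_i)=1$.

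***Index Terms***— Compressed Sensing, Fusion, Black-Box Algorithms, Noise Sensitivity, Oracle Lower Bounds

## 1. INTRODUCTION

No recovery algorithm in Compressed Sensing (CS) is known to be best for all signals, and the ranking changes with the distribution of the non-zero entries [1]. Ambat, Chatterjee and Hari therefore proposed to run several algorithms and fuse the results [2, 3]. Their scheme, FACS, accepts arbitrary participating algorithms and often beats all of them in simulations. Its guarantee assumes that the union of the estimated supports misses much less energy than a single estimate does. It does not say which properties of the participants produce a gain, or how large the gain can be.

We ask what fusion can guarantee when only the stand-alone accuracy of each participant is known. Accuracy on the whole signal does not guarantee any gain over the best participant (Section 4.1). We therefore consider participants with complementary strengths, each suited to one segment of the signal, such as a wavelet band, a time window or a sensor channel. None of them sees the problem it was designed for, because the other segments interfere. Subtracting the other estimates makes the interference depend on the measurement matrix, and the stand-alone guarantees then no longer apply.

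For Gaussian matrices, Gaussian noise and a fixed number of segments, we prove three results.

1. With an arbitrarily small fraction of extra measurements, fusion performs, up to a fixed tolerance, as if the interference were redrawn independently in every round (Theorem 1). The participants may be discontinuous and may fail on most inputs.
2. If participant $i$ has error $S_iv$ with exponentially small failure probability, then the *loads* $S_i/(1+S_i)$ add. A total load $L<1$ gives noise sensitivity arbitrarily close to $L/(1-L)$, with geometric convergence (Theorem 2).
3. For long segments these error bounds are optimal among black-box rules with subexponentially many calls (Theorem 3).

*Relation to prior work:* For convex programs, the statistical dimensions of the components add [4, 5]. Theorem 2 gives such a law for arbitrary algorithms in the segment model. The expression $S/(1+S)$ has the form of the effective bandwidth of linear multiuser receivers [6], and our fixed-point equation is the one suggested by the analysis of turbo and multiuser decoding [7, 8]. Denoising-based message passing [9] has been analysed rigorously for Lipschitz denoisers [10, 11]. Our participants are complete recovery algorithms that see the matrix, and they may work with fewer measurements than the denoising risk allows (Section 4.2). We borrow the Haar conditioning technique [12, 13], cross-fitting [14], validation on held-out measurements [15] and reverse hypercontractivity [16]. Black-box amplification for Gaussian testing problems is studied in [17]. The main new steps are a minimum-norm argument that replaces the Onsager correction, and a restart argument that permits a growing number of rounds.

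## 2. COMPRESSED SENSING: BACKGROUND

A fixed signal $\mathbf x=(\mathbf x_1,\dots,\mathbf x_P)\in\mathbb R^N$, with $\mathbf x_i\in\mathbb R^{N_i}$, is measured as

$$\mathbf b=\mathbf A\mathbf x+\mathbf w=\sum_{i=1}^P\mathbf A_i\mathbf x_i+\mathbf w. \tag{1}$$

The matrix $\mathbf A$ has independent $\mathcal N(0,1)$ entries, and $\mathbf w\sim\mathcal N(0,\sigma^2\mathbf I)$ is independent of it. By rotation invariance, this covers any known orthogonal decomposition of $\mathbb R^N$. We choose units so that $\sigma\le1$, $\|\mathbf x_i\|^2\le E_i$ and $\sum_iE_i\le1$.

**Definition 1.** *A participant for segment $i$ is a measurable, possibly randomised, map $F_i:\mathbb R^{M\times N_i}\times\mathbb R^M\to\mathbb R^{N_i}$. Let $\varphi_i$ be non-decreasing and zero on $(-\infty,0]$. The participant has error curve $\varphi_i$ with success probability $p$ if, for every $v>0$,*

$$\Pr\big(\|F_i(\mathbf G,\mathbf G\mathbf x_i+\sqrt v\,\mathbf g)-\mathbf x_i\|^2\le\varphi_i(v)\big)\ge p, \tag{2}$$

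*where $\mathbf G$ and $\mathbf g$ are independent and standard Gaussian.*

A *fusion rule* receives $(\mathbf A,\mathbf b)$, calls the participants adaptively on inputs of its choice, and outputs $\hat{\mathbf x}$. Different calls use independent internal randomness. For real $s$, define

$$e^*(s)=\sup\Big\{\sum_ie_i:\ 0\le e_i\le\min\Big\{E_i,\ \varphi_i\Big(s+\sum_{j\ne i}e_j\Big)\Big\}\text{ for all }i\Big\}. \tag{3}$$

A vector satisfying these constraints is *feasible at $s$*. By Tarski's theorem, the supremum is attained at the largest fixed point of the upper bounds.

We use standard concentration bounds for Gaussian norms, inner products and singular values [18], together with four facts.

**(F1) Shifts.** If $0\le f\le1$ and $\mathbf g$ is standard Gaussian, then
$$\mathbb Ef(\mathbf h+t\mathbf g)\le e^{\|\mathbf h\|^2/(2t^2)}\big(\mathbb Ef(t\mathbf g)\big)^{1/2}.$$
This is the Cauchy–Schwarz inequality applied to the likelihood ratio.

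**(F2) Validation.** Take $Q$ candidates that are independent of $n$ held-out rows. The squared residual of a candidate $\mathbf z$ on these rows has law $(\sigma^2+\|\mathbf z-\mathbf x\|^2)\chi_n^2$. Hence, with probability at least $1-2Qe^{-c\varepsilon^2n}$, the candidate with the smallest residual in any sublist minimises $\sigma^2+\|\mathbf z-\mathbf x\|^2$ over that sublist up to a factor $1+\varepsilon$.

**(F3) Haar conditioning** [12, 13]. Suppose independent Haar orthogonal matrices, or their transposes, are applied to adaptively chosen vectors. Given the results, the matrices remain independent. Each is a uniform isometry between the orthogonal complements of the subspaces on which it has been revealed.

**(F4) Reverse hypercontractivity** [16]. If $X,Y$ are jointly Gaussian standard vectors with cross-covariance $\rho\mathbf I$, $0\le\rho<1$, then $\mathbb Ef(X)h(Y)\ge\|f\|_{1-\rho}\|h\|_{1-\rho}$ for $f,h\ge0$. If also $f,h\le1$, the right side is at least $(\mathbb Ef\,\mathbb Eh)^{1/(1-\rho)}$.

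*Notations:* $\|\cdot\|$ is the Euclidean or operator norm, and "error" means squared Euclidean error. The positive constants $c,C$ may change from line to line. They never depend on $M$ or the $N_i$.

## 3. FUSION FRAMEWORK

### 3.1. Fusion by Cross-Fitted Search

In this subsection and in Proposition 1, the system (1) has $m$ rows and $\sigma$ is arbitrary. The scheme has four main steps.

1. *Cross-fitting:* each participant is turned into a predictor of its contribution $\mathbf A_j\mathbf x_j$.
2. *Rotation:* each predictor works in its own random basis of $\mathbb R^m$.
3. *Search:* the next input is sought on a grid in the span of the measurements and the earlier predictions.
4. *Validation:* held-out measurements select the output.

The predictor $\Pi_j(\mathbf G,\mathbf y)=(\mathbf p,\hat{\mathbf x})$ is built from a participant that needs at most $m-n$ rows, where $n$ divides $m$. Split the rows into blocks of size $n$. For each block $l$, run the participant on rows outside the block to obtain $\hat{\mathbf x}^{(l)}$, and set $\mathbf p_{(l)}=\mathbf G_{(l)}\hat{\mathbf x}^{(l)}$. Put $\hat{\mathbf x}=\hat{\mathbf x}^{(1)}$.

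Algorithm 1 uses $T=kP$ steps and two cubic grids.

- The set $\Theta$ consists of the points with $\sigma_0/2\le\|\theta\|\le2B\sigma_0$ in a grid of $\mathbb R^T$ with covering radius $\eta\sigma_0/4$.
- For a subspace $\mathcal K\subset\mathbb R^m$, the grid $\mathcal Y(\mathcal K)$ covers the ball of radius $2B\sigma_0\sqrt m$ in $\mathcal K$ to within $\eta\sigma_0\sqrt m/2$. It is laid out in the Gram–Schmidt basis of the vectors generating $\mathcal K$.

If $\dim\mathcal K\le T$, each grid has at most $(CB\sqrt T/\eta)^T$ points.

---

**Algorithm 1** Cross-Fitted Search

**Inputs:** $\mathbf A$, $\mathbf b$, offsets $\mathbf q_1,\dots,\mathbf q_P\in\mathbb R^m$, and parameters $k,\sigma_0,B,\gamma,\eta$.

**Initialization:** draw independent Haar matrices $\mathbf O_1,\dots,\mathbf O_P$. Set $\mathcal K=\mathrm{span}(\mathbf b-\sum_j\mathbf q_j)$.

For $t=1,\dots,T$, with $j\equiv t \pmod P$, branch over all $(\mathbf y,\theta)\in\mathcal Y(\mathcal K)\times\Theta$. In each branch:

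1. Draw a fresh $\boldsymbol\xi\sim\mathcal N(0,\mathbf I)$.
2. Compute $(\mathbf p,\hat{\mathbf x})=\Pi_j\big(\mathbf O_j^\top\mathbf A_j,\ \mathbf O_j^\top(\mathbf q_j+\mathbf y)+\gamma\|\theta\|\boldsymbol\xi\big)$.
3. Append $(\mathbf O_j\mathbf p,\hat{\mathbf x})$ to the list $\mathcal L_j$.
4. Enlarge this branch's $\mathcal K$ by the vector $\mathbf O_j\mathbf p-\mathbf q_j$.

**Outputs:** $\mathcal L_1,\dots,\mathcal L_P$.

---

### 3.2. Theoretical Guarantees

Fix non-decreasing functions $\psi_j$. Consider a call $\Pi_j(\mathbf G,\mathbf G\mathbf x_j+\mathbf d)=(\mathbf p,\hat{\mathbf x})$ with disturbance $\mathbf d$. We say that it is *$v$-good* if

$$\max\Big\{\frac{\|\mathbf G\mathbf x_j-\mathbf p\|^2}m,\ \|\hat{\mathbf x}-\mathbf x_j\|^2\Big\}\le\psi_j(v),\qquad|\langle\mathbf G\mathbf x_j-\mathbf p,\mathbf d\rangle|\le\gamma mv. \tag{4}$$

**Lemma 1.** *Suppose that at noise variance $v$ the participant has error at most $\phi$ except with probability $\pi$, and that $(1+\gamma)\phi\le\psi_j(v)\le\Lambda v$. For standard Gaussian $\mathbf G$ and independent $\mathbf d\sim\mathcal N(0,v\mathbf I)$, the call is $v$-good except with probability $(m/n)(\pi+Ce^{-cn})$, where $c=c(\gamma,\Lambda)$.*

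*Proof:* The estimate $\hat{\mathbf x}^{(l)}$ is independent of block $l$. Given this estimate, the prediction error and the disturbance on the block are $\|\mathbf x_j-\hat{\mathbf x}^{(l)}\|\mathbf g'$ and $\sqrt v\,\mathbf g$, with independent standard Gaussian $\mathbf g,\mathbf g'\in\mathbb R^n$. Except with probability $Ce^{-cn}$, we have $\|\mathbf g'\|^2\le(1+\gamma)n$ and $|\langle\mathbf g',\mathbf g\rangle|\le\gamma n/\sqrt\Lambda$. Summing over the blocks gives (4). ∎

The next result shows that some branch of the search behaves as if its interference were independent noise.

**Proposition 1.** *For $\varepsilon\in(0,1)$ and $\Lambda>0$ there are $\gamma\in(0,\varepsilon]$ and $c,C>0$, depending only on $\varepsilon$ and $\Lambda$, with the following property. Let $B\ge1$, $0<\sigma_0\le\sigma$, and*

$$CT^2\log(2Bm/\kappa)\le\kappa\le m,\qquad\eta=\frac{\gamma}{100}\sqrt{\kappa/m}.$$

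*Assume that:*

*(a) the families $(\mathbf O_j^\top\mathbf A_j,\mathbf O_j^\top\mathbf q_j)_j$ and $(\mathbf O_j)_j$ and the vector $\mathbf w$ are independent;*

*(b) for all $j$ and $v\in[\sigma_0^2/4,8B^2\sigma_0^2]$, we have $\psi_j(v)\le\Lambda v$, and a call with standard Gaussian $\mathbf G$ and independent $\mathbf d\sim\mathcal N(0,v\mathbf I)$ is $v$-good with probability at least $1-e^{-\kappa}$.*

*Then Algorithm 1 calls the predictors at most $(2BTm/\kappa)^{CT^2}$ times. Put $\mathbf s_j=\mathbf A_j\mathbf x_j-\mathbf q_j$. Outside an event of probability $CTe^{-c\kappa/T}$, the bound*

$$\|\mathbf w\|^2+\sum_j\|\mathbf s_j\|^2\le B^2\sigma_0^2m \tag{5}$$

*implies the following. There are numbers $\|\mathbf s_j\|^2/m=a_j^0\ge a_j^1\ge\dots\ge a_j^k\ge0$ such that, for all $j$ and $1\le l\le k$, some $(\mathbf p,\hat{\mathbf x})\in\mathcal L_j$ satisfies*

$$\max\Big\{a_j^l,\ \frac{\|\mathbf p-\mathbf A_j\mathbf x_j\|^2}m,\ \|\hat{\mathbf x}-\mathbf x_j\|^2\Big\}\le(1+\varepsilon)\,\psi_j\Big((1+\varepsilon)\Big(\sigma^2+\sum_{i\ne j}a_i^{l-1}\Big)\Big). \tag{6}$$

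*Proof:* The number of calls follows from the sizes of the grids. For the rest we follow one branch, chosen with knowledge of the signal.

*Step 1: the branch.* Condition on $\mathbf w$ and on the first family in (a), and reveal the $\mathbf O_j$ only as needed. We maintain orthogonal subspaces $\mathcal V_j,\mathcal W_j$ such that $\mathbf O_j^\top$ is known on $\mathcal V_j\oplus\mathcal W_j$. We begin by applying $\mathbf O_j$ to the known vector $\mathbf O_j^\top\mathbf s_j$, and set $\mathcal V_j=0$ and $\mathcal W_j=\mathrm{span}(\mathbf s_j)$. We also set $\mathcal W_0=\mathrm{span}(\mathbf w)$ and $\mathbf z_0=\mathbf w$.

For $i\ge1$, let $\mathbf z_i$ be the point of minimum norm in $\mathbf s_i+(\mathcal K\cap\mathcal W_i)$. It is orthogonal to $\mathcal K\cap\mathcal W_i$, and its norm does not increase as the subspaces grow. On the turn of participant $j$, put

$$\mathbf r^*=\sum_{0\le i\le P,\ i\ne j}\mathbf z_i,\qquad R=\sum_{0\le i\le P,\ i\ne j}\|\mathbf z_i\|^2,\qquad\mathbf y^*=\mathbf s_j+\mathbf r^*.$$

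Write $\mathbf b_0=\mathbf b-\sum_i\mathbf q_i$. Then

$$\mathbf y^*=\mathbf b_0-\sum_{i\ge1,\ i\ne j}(\mathbf s_i-\mathbf z_i)\in\mathcal K. \tag{7}$$

Choose the grid point $\mathbf y$ nearest to $\mathbf y^*$, and put $\mathbf r=\mathbf y-\mathbf s_j$. Reveal $\mathbf O_j^\top\mathbf r$. If $\mathbf r$ has a non-zero component orthogonal to $\mathcal V_j\oplus\mathcal W_j$, add its unit direction $\mathbf f_t$ to $\mathcal V_j$.

Write the projection of $\mathbf r$ on $\mathcal V_j$ as $\sqrt m\sum_s\theta'_s\mathbf f_s$, with $\theta'_s=0$ at unused indices. Choose the $\theta\in\Theta$ nearest to $\theta'$ and make the call. Then reveal $\mathbf u=\mathbf O_j(\mathbf O_j^\top\mathbf A_j\mathbf x_j-\mathbf p)$, and add to $\mathcal W_j$ its component orthogonal to $\mathcal V_j\oplus\mathcal W_j$. The vector added to $\mathcal K$ is $\mathbf s_j-\mathbf u$.

*Step 2: near orthogonality.* By (F3), each newly revealed unit vector can be generated as the normalised projection of a fresh standard Gaussian $\mathbf g$ onto the complement of a known subspace of dimension at most $3T$. Let $\mathbf Z\in\mathbb R^{m\times T}$ collect the Gaussians reserved for the vectors $\mathbf O_j^\top\mathbf f_t$. Let $\mathbf Z'$ collect $\mathbf w/\sigma$ and the $P+T$ Gaussians reserved for the basis vectors of $\mathcal W_1,\dots,\mathcal W_P$. The matrix $\mathbf Z$ is independent of the matrices $\mathbf O_j^\top\mathbf A_j$.

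If $\mathbf e$ is such a unit vector and $\mathbf g_\parallel$ is the part of $\mathbf g$ in the known subspace, then
$$\|\sqrt m\,\mathbf e-\mathbf g\|\le\big|\sqrt m-\|\mathbf g\|\big|+2\|\mathbf g_\parallel\|.$$
Since $\eta^2m\ge CT^2$, the following hold except with probability $CTe^{-c\kappa/T}$:

- all these distances, including the one for $\mathbf w/\|\mathbf w\|$, are at most $(\eta/8)\sqrt{m/(3T)}$;
- all singular values of $\mathbf Z$ and $\mathbf Z'$ lie in $(1\pm\eta/8)\sqrt m$;
- every $\boldsymbol\xi$ on the branch has norm at most $2\sqrt m$.

We work on this event and assume (5). The matrix formed by the orthonormal bases of $\mathcal W_0,\dots,\mathcal W_P$ then has singular values in $1\pm\eta/4$, so the sum of these spaces is direct. On this sum, define $[\mathbf h,\mathbf h']=\sum_i\langle\mathbf h_i,\mathbf h_i'\rangle$ and $|\mathbf h|^2=[\mathbf h,\mathbf h]$, where $\mathbf h_i\in\mathcal W_i$ are the components of $\mathbf h$. We have

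$$\big|\langle\mathbf h,\mathbf h'\rangle-[\mathbf h,\mathbf h']\big|\le\eta\,|\mathbf h|\,|\mathbf h'|. \tag{8}$$

*Step 3: every call is good.* At each step, $(1-\eta)^2\sigma_0^2m\le R\le B^2\sigma_0^2m$ and $\|\mathbf y^*\|\le2B\sigma_0\sqrt m$. Hence $\|\mathbf r-\mathbf r^*\|\le\eta\sqrt R$. By (8), the orthogonal projection of $\mathbf r$ on $\mathcal W_j$ has norm at most $2\eta\sqrt R$, and its projection on $\mathcal V_j$ has norm in $(1\pm4\eta)\sqrt R$.

Replacing each $\sqrt m\,\mathbf O_j^\top\mathbf f_s$ by its Gaussian costs at most $(\eta/8)\sqrt m\|\theta'\|$. Rounding $\theta'$ costs at most $\eta\sqrt R$. Therefore

$$\mathbf O_j^\top\mathbf r=\mathbf Z\theta+\mathbf h,\qquad\|\mathbf h\|\le6\eta\sqrt m\|\theta\|,\qquad\sqrt m\|\theta\|\in(1\pm5\eta)\sqrt R. \tag{9}$$

For a *fixed* $\theta\in\Theta$, the vector $\mathbf Z\theta+\gamma\|\theta\|\boldsymbol\xi$ is Gaussian noise of variance $v=(1+\gamma^2)\|\theta\|^2$, independent of $\mathbf O_j^\top\mathbf A_j$. Consider the conditional probability, given $\mathbf Z$ and $\mathbf O_j^\top\mathbf A_j$, that a call with this disturbance is not $v$-good. By (b) and Markov's inequality, it is at most $e^{-\kappa/2}$ for all $j$ and $\theta$ simultaneously, except with probability $P|\Theta|e^{-\kappa/2}\le Te^{-\kappa/4}$.

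On our branch, $\theta$ and $\mathbf h$ are determined before $\boldsymbol\xi$ and the randomness of the call are drawn. Whenever (9) and the simultaneous bound hold, (F1) bounds the conditional probability of a bad call by
$$e^{18\eta^2m/\gamma^2}e^{-\kappa/4}\le e^{-\kappa/5}.$$
We may thus assume that all $T$ calls are good.

*Step 4: progress.* We claim that at all times

$$\mathcal K=\mathrm{span}(\mathbf b_0)+\sum_{i\ge1}(\mathcal K\cap\mathcal W_i). \tag{10}$$

This holds initially. Assume it before a call, and mark the updated spaces with a plus sign. Every vector $\mathbf r$ sent to participant $j$ lies in $\mathcal K+\mathcal W_j$. Hence $\mathcal V_j^+\subset\mathcal K+\mathcal W_j$ and $\mathbf u\in\mathcal K+\mathcal W_j^+$. Using (7) and (10), we can write

$$\mathbf u=\alpha\mathbf r^*+\sum_{i\ge1,\ i\ne j}\mathbf k_i+\mathbf u_j,\qquad\mathbf k_i\in\mathcal K\cap\mathcal W_i,\quad\mathbf u_j\in\mathcal W_j^+. \tag{11}$$

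Rearranging gives

$$(1+\alpha)\mathbf s_j-\mathbf u_j=(\mathbf s_j-\mathbf u)+\alpha\mathbf y^*+\sum_i\mathbf k_i\ \in\ \mathcal K^+\cap\mathcal W_j^+. \tag{12}$$

This proves (10) for $\mathcal K^+$.

Since $\mathbf k_i\perp\mathbf z_i$, equation (11) gives $[\mathbf u,\mathbf r^*]=\alpha R$. Using (4), (8) and $\|\mathbf r-\mathbf r^*\|\le\eta\sqrt R$, we obtain

$$|\alpha|R\le\gamma mv+2\gamma\sqrt{mv}\,\|\mathbf u\|+3\eta\sqrt R\,\|\mathbf u\|.$$

Here $\|\mathbf u\|^2\le\Lambda mv$, and $mv\le(1+\gamma)R$ by (9) if $\gamma\le1/2$. So $|\alpha|\le5\gamma(1+\sqrt\Lambda)$.

By (12), the point $\mathbf u_j/(1+\alpha)$ lies in $\mathbf s_j+(\mathcal K^+\cap\mathcal W_j^+)$. For small enough $\gamma$, the new minimum-norm point therefore satisfies

$$\|\mathbf z_j^+\|^2\le\frac{|\mathbf u|^2}{(1+\alpha)^2}\le\frac{\|\mathbf u\|^2}{(1-\eta)(1+\alpha)^2}\le(1+\varepsilon)m\,\psi_j(v).$$

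For $l\ge1$, let $a_j^l=\|\mathbf z_j\|^2/m$ after $l$ rounds of $P$ steps. During round $l$ we have $v\le(1+\gamma)R/m\le(1+\varepsilon)(\sigma^2+\sum_{i\ne j}a_i^{l-1})$. Together with (4), this gives (6). ∎

Proposition 1 needs reliable participants. Unreliable ones can be amplified first.

**Lemma 2.** *Fix $a,a'>0$ and $\varepsilon\in(0,1)$, and let $n$ be proportional to $M$. Suppose $F_j$ has curve $\varphi_j$ with success probability $M^{-a}$. For large $M$ there is a procedure, using $M+n$ rows and $M^C$ calls to $F_j$, whose error at every noise variance $v\in(0,48]$ is at most $\min\{E_j,\varphi_j(v+\varepsilon)\}+\varepsilon$, except with probability $2M^{-a'}$.*

*Proof:* Let $\mathbf y=\mathbf G\mathbf x_j+\sqrt v\,\mathbf g$ be the first $M$ measurements. Take a small constant $t>0$ and $\rho=\sqrt{1-t^2}$. With fresh standard Gaussians $\mathbf H,\boldsymbol\zeta$, call $F_j$ on

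$$\mathbf G'=\rho\mathbf G+t\mathbf H,\qquad\mathbf y'=\mathbf y/\rho+t\boldsymbol\zeta.$$

The matrix $\mathbf G-\rho\mathbf G'$ is independent of $\mathbf G'$. Hence $\mathbf y'=\mathbf G'\mathbf x_j+\sqrt{v'}\mathbf g'$, where $Y=(\mathbf G',\mathbf g')$ is standard Gaussian and
$$v'=(v+t^2\|\mathbf x_j\|^2)/\rho^2+t^2\le v+\varepsilon.$$

Given $X=(\mathbf G,\mathbf g)$, the rows of $Y$ are independent. The conditional variance of a row in the direction $(\mathbf c,\beta)$ is

$$t^2\Big(\big\|\mathbf c-\beta\mathbf x_j/\sqrt{v'}\big\|^2+\beta^2/v'\Big)\ge\frac{t^2}{2+v'}\big(\|\mathbf c\|^2+\beta^2\big).$$

The cross-covariance $\boldsymbol\Gamma=\mathbb EYX^\top$ thus has norm at most $\rho_1=(1-t^2/51)^{1/2}$. We can realise $(X,Y)$ as a Markov chain $X\to\tilde X\to Y$, where $\tilde X$ is standard Gaussian with conditional mean $\boldsymbol\Gamma X/\rho_1$, and $(\tilde X,Y)$ has cross-covariance $\rho_1\mathbf I$.

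Let $h(Y)$ be the probability that the call has error at most $\varphi_j(v')$. Put $\pi_0=M^{-(a+a')/(1-\rho_1)}$, and let $\mathcal B$ be the event $\mathbb E[h(Y)\mid X]\le\pi_0$. Applying (F4) with $f(\tilde X)=\Pr(\mathcal B\mid\tilde X)$ gives

$$\pi_0\ge\mathbb E[1_{\mathcal B}\,h(Y)]\ge\big(\Pr(\mathcal B)M^{-a}\big)^{1/(1-\rho_1)}.$$

So $\Pr(\mathcal B)\le M^{-a'}$. Outside $\mathcal B$, one of $\lceil M/\pi_0\rceil$ independent calls succeeds, except with probability $e^{-M}$. Add the candidate $\mathbf 0$, and select on the remaining $n$ rows by (F2) with tolerance $\varepsilon/49$. ∎

**Theorem 1.** *Fix $P$, $a>0$ and $\varepsilon\in(0,1)$. There are a constant $C$ and a fusion rule, depending only on these parameters and (for the rule) the dimensions, such that the following holds for $M\ge C$ and all $N_i$. The rule uses at most $(1+\varepsilon)M$ measurements and $M^C$ calls. If the participants have curves $\varphi_i$ with success probability $M^{-a}$, then with probability at least $1-1/M$,*

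$$\|\hat{\mathbf x}-\mathbf x\|^2\le e^*(\sigma^2+\varepsilon)+\varepsilon.$$

*The rule needs no knowledge of $\varphi_i$, $E_i$ or $\sigma$.*

*Proof:* Let $n=\lfloor\varepsilon M/4\rfloor$, and let $m$ be the least multiple of $n$ with $m\ge M+2n$. Use $m$ rows for Algorithm 1 and hold out $n$ more. Let $\varepsilon'$ be small in terms of $\varepsilon$ and $P$. Add independent Gaussian noise of variance $\varepsilon'$ to the $m$ measurements.

We apply Proposition 1 with tolerance $\varepsilon'$ and
$$\mathbf q_j=\mathbf 0,\qquad\sigma_0^2=\varepsilon',\qquad B^2=6/\varepsilon',\qquad\Lambda=16/\varepsilon',\qquad k=\lceil2/\varepsilon'\rceil.$$
Condition (a) holds by rotation invariance of the Gaussian law. Build the predictors from the amplified participants. Lemmas 1 and 2 give (b) with

$$\psi_j(v)=(1+\gamma)\big(\min\{E_j,\varphi_j(v+\varepsilon')\}+\varepsilon'\big)$$

and $\kappa=C'\log M$, for any constant $C'$ we choose. For large $C'$, the condition on $\kappa$ holds and the exceptional probability is below $1/(2M)$. The number of calls is polynomial in $M$. Except with probability $Ce^{-cM}$, we also have (5) and $\sum_ja_j^0\le2$.

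The sequences $a_j^l$ are non-increasing, so some round $l$ has $\sum_j(a_j^{l-1}-a_j^l)\le\varepsilon'$. For this round put

$$v_j=(1+\varepsilon')\Big(\sigma^2+\varepsilon'+\sum_{i\ne j}a_i^{l-1}\Big),\qquad e_j=\min\{E_j,\varphi_j(v_j+\varepsilon')\}.$$

By (6), both $a_j^l$ and the error of some estimate in $\mathcal L_j$ are at most $e_j+7\varepsilon'$. Thus $\sum_{i\ne j}a_i^{l-1}\le\sum_{i\ne j}e_i+7P\varepsilon'$. For small $\varepsilon'$ this yields
$$v_j+\varepsilon'\le\sigma^2+\varepsilon+\sum_{i\ne j}e_i.$$
So $(e_j)$ is feasible at $\sigma^2+\varepsilon$, and some $P$-tuple of listed estimates has error at most $e^*(\sigma^2+\varepsilon)+7P\varepsilon'$. Select among all tuples by (F2). ∎

Under mean-square guarantees, the number of segments can be arbitrary.

**Corollary 1.** *Suppose the $E_i$ are known, and at every $v>0$ the mean error of $F_i$ is at most $\varphi_i(v)\le E_i$. Then the error bound of Theorem 1 holds for every $P$, with $(1+\varepsilon)M$ measurements and $PM^C$ calls, where $M\ge C$ and $C$ depends only on $\varepsilon$.*

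*Proof:* Make each segment with $E_i>\varepsilon$ a group. Pack the others greedily into groups whose total $E_i$ is at most $2\varepsilon$, so that there are at most $1+1/\varepsilon$ groups in all. The participant for a group $g$ runs all its members on the same measurement vector. For each member, the rest of the group adds independent Gaussian noise of variance at most $2\varepsilon$. By Markov's inequality, the group has curve $(1+\varepsilon)\sum_{i\in g}\varphi_i(v+2\varepsilon)$ with success probability $\varepsilon/(1+\varepsilon)$.

Let $(f_g)$ be feasible at $s$ for the groups. For $i\in g$, set $e_i=\varphi_i(s+2\varepsilon+\sum_{g'\ne g}f_{g'})$. Then $f_g\le(1+\varepsilon)\sum_{i\in g}e_i$ and $\sum_ie_i\le1$, so $(e_i)$ is feasible at $s+3\varepsilon$. Hence $\sum_gf_g\le e^*(s+3\varepsilon)+\varepsilon$. Apply Theorem 1 to the groups and rescale $\varepsilon$. ∎

The tolerance in Theorem 1 is a fixed constant. For reliable participants with linear curves, we can go far below it.

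**Theorem 2.** *Fix $\varepsilon\in(0,1)$, $\beta>0$ and $S_1,\dots,S_P>0$ with*

$$L=\sum_{i=1}^P\frac{S_i}{1+S_i}<1.$$

*There are $c,C>0$, depending only on these parameters, such that the following holds for $M\ge C$. Let $0<\delta\le1/2$ satisfy $\log(1/\delta)\log(2+N/M)\le cM$. Suppose the participants have curves $S_iv$ with success probability $1-e^{-\beta M}$. Then a fusion rule that does not know $\sigma$, using at most $(1+\varepsilon)M$ measurements and $(2+N/M)^C\log(1/\delta)$ calls, achieves*

$$\|\hat{\mathbf x}-\mathbf x\|^2\le\Big(\frac L{1-L}+\varepsilon\Big)\sigma^2+\delta \tag{13}$$

*with probability at least $1-e^{-cM}$.*

*Proof:* Split the rows as in Theorem 1. For a small $\varepsilon'$, put
$$S_j'=(1+\varepsilon')^3S_j,\qquad\ell_j=\frac{S_j'}{1+S_j'},\qquad L'=\sum_j\ell_j<1,\qquad S=\frac{L'}{1-L'}.$$

*Step 1: one epoch.* An *epoch at level $\tau$* starts from vectors $\bar{\mathbf q}_1,\dots,\bar{\mathbf q}_P$. It adds fresh Gaussian noise of variance $\sigma_0^2=(L')^k\tau$ to $\mathbf b$. It then runs Algorithm 1 with $B^2=(2P+4)/(L')^k$ and offsets $\mathbf q_j=\bar{\mathbf q}_j+\sqrt\tau\boldsymbol\zeta_j$, where the $\boldsymbol\zeta_j$ are fresh standard Gaussians.

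Suppose $\sigma^2\le\tau$, and first consider the ideal start $\bar{\mathbf q}_j=\mathbf A_j\mathbf x_j$. Then (a) holds. Lemma 1 gives (b) with $\psi_j(v)=(1+\varepsilon')S_jv$, $\Lambda=2\max_jS_j$ and $\kappa=c_1m$, where $c_1$ does not depend on $k$. Except with probability $Ce^{-cm}$, we have (5) and $a_j^0\le2\tau$.

With tolerance $\varepsilon'$, the right side of (6) is $S_j'(\sigma^2+\sigma_0^2+\sum_{i\ne j}a_i^{l-1})$. Put $t^*=(\sigma^2+\sigma_0^2)/(1-L')$. If $a_i^{l-1}\le\ell_i(t^*+\Delta)$ for all $i$, with $\Delta\ge0$, this right side is at most

$$\ell_j\Big(t^*+\frac{L'-\ell_j}{1-\ell_j}\Delta\Big)\le\ell_j(t^*+L'\Delta).$$

Start with $\Delta=2\tau/\min_i\ell_i$. After $k$ rounds, some listed tuple $(\mathbf p_j,\hat{\mathbf x}_j)_j$ satisfies

$$\max\Big\{\frac1m\sum_j\|\mathbf p_j-\mathbf A_j\mathbf x_j\|^2,\ \sum_j\|\hat{\mathbf x}_j-\mathbf x_j\|^2\Big\}\le S\sigma^2+C_1(L')^k\tau. \tag{14}$$

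For $m$ large in terms of $k$, this fails with probability at most $e^{-c_2m/k}$. Neither $C_1$ nor $c_2$ depends on $k$.

Put $\lambda=c_2/(4k)$. Since $(L')^k$ decays faster than $1/k$, we can fix $k$ so that
$$C_1(L')^k\le\varepsilon'\lambda/4,\qquad\lambda\le\min\{S,1\}.$$
An epoch now makes a bounded number of calls.

*Step 2: arbitrary starts.* Call a start *valid at $\tau$* if $\sigma^2\le\tau$ and $\sum_j\|\bar{\mathbf q}_j-\mathbf A_j\mathbf x_j\|^2\le\lambda\tau m$. By Markov's inequality, outside a set of $(\mathbf A,\mathbf w)$ of probability $e^{-2\lambda m}$, the ideal epoch fails with conditional probability at most $e^{-2\lambda m}$.

An epoch uses its start and the $\boldsymbol\zeta_j$ only through the offsets. For such $(\mathbf A,\mathbf w)$, (F1) therefore shows that an epoch from *any* valid start achieves (14), except with probability $e^{\lambda m/2}e^{-\lambda m}=e^{-\lambda m/2}$. The start may depend on all the data and on earlier epochs.

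There are two cases when (14) holds.

- If $S\sigma^2\ge\lambda\tau/4$, the estimate has error at most $(1+\varepsilon')S\sigma^2$. We call it *final*.
- Otherwise both errors in (14) are at most $\lambda\tau/2$, and $\sigma^2\le\tau/2$. The predictions $(\mathbf p_j)$ are then a valid start at $\tau/2$.

*Step 3: stages.* Put $\omega=8+2N/M$ and $D=\lceil\log_2(6\omega/\lambda)\rceil$. Except with probability $Ce^{-cm}$, the $m$ working rows satisfy $\|\mathbf A\|^2\le\omega m$, and the zero start is valid at $2/\lambda$.

Begin with $\hat{\mathbf x}=\mathbf 0$ and $\tau=2/\lambda$. A *stage* runs an epoch at level $\tau$ from $(\mathbf A_j\hat{\mathbf x}_j)_j$. It then runs an epoch at level $\tau/2$ from every resulting tuple of predictions, and so on to depth $D$. Finally it replaces $\hat{\mathbf x}$ by the estimate with the smallest held-out residual seen so far, and halves $\tau$. We stop after the first stage that starts with $\tau\le\delta$.

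There are at most $C\log(1/\delta)$ stages, each with at most $(2+N/M)^C$ calls and candidates. With all other randomness fixed, the held-out rows affect the candidates only through the selected indices. So at most $\exp(C\log(1/\delta)\log(2+N/M))$ candidates can ever occur. By the hypothesis on $\delta$, (F2) with tolerance $\varepsilon'$ covers all of them. A union bound also covers Step 2 at the $O(M)$ levels, and along the $O(M^2)$ epochs that follow the tuples in (14).

Consider a stage with a valid start. If it produces a final estimate, then (F2) gives (13) for the eventual output, provided $\varepsilon'$ is small. Otherwise it produces an estimate with error at most $\lambda\tau2^{-D}$, and $\sigma^2\le\tau2^{-D}$. The selected estimate then has error at most $3\tau2^{-D}\le\lambda\tau/(2\omega)$, so the next stage has a valid start. If no stage produces a final estimate, the last error is at most $\delta$. ∎

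Apart from the calls, both rules use a number of real arithmetic operations that is polynomial in $M$ and $N$.

### 3.3. Optimality

**Theorem 3.** *Fix $P$, the curves $\varphi_i$, the bounds $E_i$, $\sigma$ and $\varepsilon>0$. There is $c>0$ such that the following holds whenever $M'\ge M\ge1/c$ and all $N_i\ge M'/c$. For every fusion rule that uses $M'$ measurements and at most $e^{cM}$ calls, there are a signal with $\|\mathbf x_i\|^2\le E_i$ and deterministic participants, with curves $\varphi_i$ and success probability $1-e^{-cM}$, for which*

$$\|\hat{\mathbf x}-\mathbf x\|^2\ge e^*(\sigma^2-\varepsilon)-\varepsilon$$

*with probability at least $1-e^{-cM}$.*

*Proof:* Choose $(e_i)$ feasible at $\sigma^2-\varepsilon$, with sum within $\varepsilon/2$ of the supremum. If $e_i=0$, take $\mathbf x_i=\mathbf 0$ and $F_i=\mathbf 0$. For the other indices, feasibility gives $v_i:=\sigma^2+\sum_{j\ne i}e_j>\varepsilon$.

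Put $h_i(v)=e_iv/(e_i+v)$. Choose thresholds $t_i$ and a small $\eta\le\varepsilon/6$ with

$$h_i(v_i-\varepsilon)<t_i<(1-\eta)^4h_i(v_i). \tag{15}$$

Draw independent $\mathbf x_i\sim\mathcal N(0,(1-\eta)e_i\mathbf I/N_i)$. Let $F_i(\mathbf G,\mathbf y)$ return $\mathbf x_i$ if

$$\mathbf G\mathbf G^\top\succeq(1-\eta)N_i\mathbf I\quad\text{and}\quad\min_{\alpha\in\mathbb R}\|\mathbf G\mathbf x_i-\alpha\mathbf y\|^2\le Mt_i, \tag{16}$$

and return $\mathbf 0$ otherwise.

We first check (2) when $\|\mathbf x_i\|^2\le e_i$. For $v\ge v_i-\varepsilon$, either answer has error at most $e_i\le\varphi_i(v)$. For $v<v_i-\varepsilon$, take $\alpha=e_i/(e_i+v)$. The entries of $\mathbf G\mathbf x_i-\alpha\mathbf y$ are then independent centred Gaussians with variance at most $h_i(v)\le h_i(v_i-\varepsilon)$. By (15), the test (16) passes except with probability $e^{-c'M}$, for some $c'>0$.

Next we show that the rule is unlikely ever to pass the test. Except with exponentially small probability, all eigenvalues of each $\mathbf A_j\mathbf A_j^\top/N_j$ lie in $1\pm\eta$. Given such an $\mathbf A$, the vector $\mathbf b-\mathbf A_i\mathbf x_i$ is Gaussian, independent of $\mathbf x_i$, and has covariance at least $(1-\eta)^2v_i\mathbf I$. The posterior law of $\mathbf x_i$ given $(\mathbf A,\mathbf b)$ is therefore Gaussian, with inverse covariance at most

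$$N_i\Big(\frac1{(1-\eta)e_i}+\frac{1+\eta}{(1-\eta)^2v_i}\Big)\mathbf I\ \preceq\ \frac{N_i}{(1-\eta)^3h_i(v_i)}\mathbf I.$$

Consider the run of the rule in which every call is answered by $\mathbf 0$. Its queries depend only on $(\mathbf A,\mathbf b)$ and its own randomness. For a query that meets the first condition in (16), the posterior covariance of $\mathbf G\mathbf x_i$ is at least $(1-\eta)^4h_i(v_i)\mathbf I$.

Project $\mathbf G\mathbf x_i$ on an $(M-1)$-dimensional subspace orthogonal to $\mathbf y$. The result is a centred isotropic Gaussian of that variance plus an independent shift. A shift cannot increase the probability of a centred ball, so by (15) the query passes with probability at most

$$\Pr\big((1-\eta)^4h_i(v_i)\chi^2_{M-1}\le Mt_i\big)\le e^{-c'M}.$$

By a union bound, the true run equals the all-zero run except with probability $e^{(c-c')M}$.

Given $\mathbf A$, the output of the all-zero run is independent of the projection of $\mathbf x_i$ on $\ker\mathbf A_i$, a space of dimension at least $(1-c)N_i$. The same ball estimate gives $\|\hat{\mathbf x}_i-\mathbf x_i\|^2\ge(1-3\eta)e_i$, except with exponentially small probability. Summing over $i$ gives the claimed error.

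Finally, $\|\mathbf x_i\|^2\le e_i$ holds for all $i$ with probability at least $1/2$. Averaging over this event yields a fixed signal with the stated property, once $c$ is small enough. ∎

The function $e^*$ is monotone, so it has at most countably many discontinuities. At every other $\sigma^2$, the bounds of Theorems 1 and 3 meet as $\varepsilon\to0$. Theorem 3 allows any $M'$ up to a small multiple of the segment lengths, so even many more measurements do not improve the guarantee. The theorem concerns rules with input-output access only. It does not exclude further gains from the internal structure of particular algorithms.

## 4. EXAMPLES AND CONSEQUENCES

### 4.1. Pools of Algorithms

Suppose we have a pool of polynomially many algorithms, for instance OMP, Subspace Pursuit and Basis Pursuit with various tuning parameters. We need not know which one suits which segment. Calling a random member gives a participant whose curve is the pointwise minimum of the members' curves, with inverse-polynomial success probability. Theorem 1 thus obtains the benefit of the best member *for each segment and at each interference level*.

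For $P=1$, we have $e^*(s)=\min\{E_1,\varphi_1(s)\}$. The participant built in Theorem 3 for the minimum curve satisfies every member's curve. For long signals, accuracy guarantees on the whole signal therefore cannot ensure that fusion beats the best member, up to the tolerance $\varepsilon$.

### 4.2. Addition of Loads

For linear curves and $s>0$, the constraints in (3) read $e_i\le E_i$ and
$$e_i\le\frac{S_i}{1+S_i}\Big(s+\sum_je_j\Big).$$
If $L<1$ and the bounds $E_i$ are inactive, then $e^*(s)=sL/(1-L)$. So the constant in (13) is optimal. If $L>1$, take $E_i=S_i/((1+S_i)L)$. Then $e^*(-\varepsilon)=1$ for small $\varepsilon$. In the setting of Theorem 3, no rule can then guarantee to recover a fixed positive fraction of the energy, even without noise.

For two participants the condition $L<1$ is $S_1S_2<1$. For example, $S_1=3$ and $S_2=1/4$ give a fused error of about $19\sigma^2$. Running each participant once, with the other segment treated as noise, guarantees only $3E_2+E_1/4$ as $\sigma\to0$.

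*Least squares.* On a segment of length $N_i<M$, least squares has sensitivity about $N_i/(M-N_i)$, and hence load $N_i/M$. For $N<M$, Theorem 2 returns $N/(M-N)$, the sensitivity of joint least squares.

*Convex programs.* In the proportional regime, constrained least squares with statistical dimension $D_i$ has sensitivity about $D_i/(M-D_i)$ [19]. The condition $L<1$ becomes $\sum_iD_i<M$, as in [4, 5].

*Exhaustive search.* Let $\mathbf x_1$ be $K$-sparse, with $K\le M/4$ and $\log\binom{N_1}K\sim rM$ for a constant $r$. A Gaussian matrix with $M$ rows and at most $M/2$ columns has least singular value below $t\sqrt M$ with probability at most $(Ct)^{M/2}$ [20]. By a union bound over supports, the best $K$-sparse least-squares fit has a finite sensitivity $S_1(r)$, with exponentially small failure probability. It can be fused with any participants whose loads total less than $1/(1+S_1)$.

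If $K/N_1\to0$, the minimax denoising risk of this segment is about $2rM$ per unit noise variance [21]. For $r>1/2$ this exceeds the number of measurements. Theorem 2 therefore applies in cases where the denoising-based recovery condition of [9, 21] fails.

## 5. CONCLUSIONS

For Gaussian measurements of a signal with a fixed number of known, long segments, the error that black-box fusion can guarantee is the fixed-point value (3), at all but countably many noise levels. No regularity of the participants is needed. For reliable participants with linear error curves, fusion adds their loads and gives stable recovery when the total is below one. The constants and exponents of our search are large, so the scheme establishes what is achievable and is not proposed as a practical method. Removing the search, and treating non-Gaussian matrices or non-orthogonal components, remain open.
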